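\documentclass[twocolumn,pre]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\tsp}{\mathrm{T}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}

\title{One recursion relates chain motifs to the transfer function of a linear network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How does the response of a network depend on the paths it contains? For identical linear nodes with filter $h$, driven and read out uniformly, Hu et al.\ expressed the transfer function as a feedback loop whose gains are the chain motif cumulants of the connectivity $W$. Their formula holds wherever the transfer function is defined and $|h|\rho(\Theta W\Theta)<1$, where $\Theta$ subtracts the network mean and $\rho$ is the spectral radius. We give a short proof on this whole range, starting from the combinatorial definition of the cumulants. That definition says that the vectors generated by a certain recursion have mean zero. The vectors therefore decay, and adding finitely many steps of the recursion gives the formula with an exact, vanishing remainder. The only analytic fact used is that the powers of a matrix with spectral radius below one tend to zero. Under the corresponding spectral condition, the same proof covers several populations, and any input and output weights with nonzero inner product.
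\end{abstract}

\maketitle

\section{Introduction}

The wiring of a large network is rarely known in full, but the frequencies of its small subgraphs, or \emph{motifs}, can often be measured~\cite{Milo}. Motif cumulants were introduced to predict correlations in network activity from such measurements~\cite{Hu13,Hu14}. Hu, Brunton, Cain, Mihalas, Kutz and Shea-Brown~\cite{Hu18} then showed that the cumulants of chains determine how a linear network filters a uniform input. Here we give a simpler proof of that theorem. It rests on three observations about a single sequence of vectors: (i) the definition of the cumulants makes each vector after the first have mean zero, (ii) the spectral hypothesis then makes the vectors decay, and (iii) a finite sum of them solves the network equation up to one decaying term.

The underlying algebra has a long history. Chain cumulants are Boolean cumulants~\cite{SW}, and their relation to moments is the renewal equation~\cite{Feller}, whose operator form is a Schur complement identity~\cite{GV,AHL}. Closest to our argument are the Boolean Appell polynomials of Anshelevich~\cite{Ans}. Our vectors are obtained by evaluating these polynomials at the coupling matrix. Their recursion and centering are in Proposition~1 of that paper, together with their formal generating function; we rederive what we need. Our contribution is to use this recursion to obtain the formula and its convergence in one step. The existing routes require a separate argument for convergence (Sec.~\ref{S:compare}).

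We consider $N$ linear time-invariant nodes coupled by an arbitrary real $N\times N$ matrix $W$. Each node has the filter $h(s)$ in the Laplace domain. The input $u$ is delivered, and the output $y$ is read, along the unit vector $e=(1,\ldots,1)^\tsp/\sqrt N$:
\[
x=h(s)(Wx+eu),\qquad y=e^\tsp x.
\]
The network transfer function $y/u$ is
\begin{equation}
G(s)=h(s)\,e^\tsp (I-h(s)W)^{-1}e,
\label{E:G}
\end{equation}
and is defined when $I-h(s)W$ is invertible. We fix $s$ throughout and write $h$ for the complex number $h(s)$.

\section{Network transfer function from a mean-zero recursion}
\label{S:main}

The motif moment of chains with $n$ connections is
\[
\mu_n=\frac{1}{N^{n+1}}\sum_{i,j}(W^n)_{ij}=\frac{e^\tsp W^ne}{N^n}.
\]
The chain motif cumulants $\kappa_1,\kappa_2,\ldots$ are defined recursively by
\begin{equation}
\mu_n=\sum_{(n_1,\ldots,n_t)\in\mathcal C(n)}\kappa_{n_1}\cdots\kappa_{n_t},
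\label{E:def}
\end{equation}
where $\mathcal C(n)$ is the set of compositions of $n$, that is, of ordered lists of positive integers with sum $n$. Let $\Theta=I-ee^\tsp$, and let $\rho$ denote the spectral radius.

\begin{theorem}[Hu et al.~\cite{Hu18}, Theorem II.1]
\label{TH:main}
Suppose that $|h|\rho(\Theta W\Theta)<1$ and that $G(s)$ is defined. Then the series below converges, its sum is not $1$, and
\begin{equation}
G(s)=\Big(1-\sum_{n=1}^\infty N^n\kappa_nh^n\Big)^{-1}h.
\label{E:main}
\end{equation}
\end{theorem}

\noindent Besides matrix arithmetic, the proof uses only the fact that $M^n\to0$ for a square matrix with $\rho(M)<1$~\cite[Theorem~5.6.12]{HJ}.

\begin{proof}
Put $A=hW$ and $k_n=N^n\kappa_nh^n$. Multiplying Eq.~\eqref{E:def} by $(Nh)^n$ and grouping the compositions by their last part gives $e^\tsp A^ne=\sum_{j=1}^n e^\tsp A^{n-j}e\,k_j$. So the vectors $v_0=e$ and $v_n=A^ne-\sum_{j=1}^nA^{n-j}e\,k_j$ satisfy
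\begin{equation}
e^\tsp v_n=0,\qquad v_n=Av_{n-1}-e\,k_n\qquad(n\ge1).
\label{E:rec}
\end{equation}
Since $\Theta$ fixes $v_n$ and annihilates $e$, this gives $v_n=\Theta Av_{n-1}$. Hence $v_n=(\Theta A\Theta)^{n-1}v_1\to0$.

Let $K_m=k_1+\cdots+k_m$. Add the recursion over $n=1,\ldots,m$:
\begin{equation}
(I-A)(v_0+\cdots+v_{m-1})+v_m=e\,(1-K_m).
\label{E:sum}
\end{equation}
Multiply by $e^\tsp(I-A)^{-1}$ and write $g=e^\tsp(I-A)^{-1}e$. As $e^\tsp v_0=1$ and the other $v_n$ have mean zero,
\begin{equation}
1+e^\tsp(I-A)^{-1}v_m=g\,(1-K_m).
\label{E:rem}
\end{equation}
The left side tends to $1$. Thus $g\neq0$ and $1-K_m\to1/g$. Since $G(s)=hg$, this is Eq.~\eqref{E:main}.
\end{proof}

The recursion has a direct meaning. Start the network in the uniform pattern $e$ and repeatedly pass the pattern through $A$. Then $k_n$ is the uniform input that must be subtracted at step $n$ to hold the readout at zero. What remains evolves under $\Theta A\Theta$, which explains why this matrix controls convergence. Holding an output at zero is the familiar construction of \emph{zero dynamics} in control theory~\cite{Isidori}.

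\subsection{Steps that the recursion removes}
\label{S:compare}

The proof in Ref.~\cite{Hu18} expands $(I-hW)^{-1}$ in powers of $h$, substitutes Eq.~\eqref{E:def}, reorders the infinite sum over compositions, and sums a geometric series. The Boolean generating function identity~\cite{SW} shortens this calculation. In either form it is justified for small $|h|$, and its first step can fail within the range of the theorem. For example, take $W=-2ee^\tsp$ and $h(s)=1/(s+1)$. Then $\Theta W\Theta=0$ and $G(s)=1/(s+3)$ is stable, but the expansion at $s=0$ is $\sum_n(-2)^n$.

To reach the full range, the known ingredients can be assembled in three ways.

\emph{Generating functions.} Prove the identity for small $|h|$. Then prove the matrix expression
\begin{equation}
N^n\kappa_n=e^\tsp W(\Theta W)^{n-1}e
\label{E:matrix}
\end{equation}
to obtain convergence~\cite{Hu14} (see also~\cite[Lemma~4.14]{JL}), and continue the identity analytically.

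\emph{Schur complements.} Eliminate the mean-zero components by block inversion~\cite[Theorem~2.5]{GV}, \cite[Eq.~(2.13)]{AHL}. Expand the resulting inverse of $I-h\Theta W\Theta$ in a Neumann series, and prove Eq.~\eqref{E:matrix} to identify its coefficients with those defined by Eq.~\eqref{E:def}. Motif resumming was first developed in two such stages, a matrix identity~\cite{Hu13} followed by its combinatorial identification~\cite{Hu14}.

\emph{Determinants.} Write $1/g$ as the ratio $\det(I-hW)/\det(I-h\Theta W\Theta)$, as in~\cite[Sec.~2.4]{AHL}. Identify its Taylor coefficients by the calculation for small $|h|$, and invoke the convergence of a Taylor series on a disc of holomorphy.

Our proof works at one fixed value of $h$ and manipulates only finite sums. It needs no power series identity, block inversion, determinant or complex analysis. It also needs no prior proof of Eq.~\eqref{E:matrix}. That formula is now a consequence, since Eq.~\eqref{E:rec} gives $k_n=e^\tsp Av_{n-1}$ and $v_{n-1}=(\Theta A)^{n-1}e$, and we may take $h=1$.

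\section{Truncation error and the exact range of the formula}
\label{S:range}

The theorem is now proved; this section and the next record what else the same equations give. Note that Eqs.~\eqref{E:rec} and \eqref{E:sum} hold for every $h$, and that Eq.~\eqref{E:rem} needs only the invertibility of $I-A$.

In applications one keeps the cumulants up to some order $m\ge1$ and uses $G_m=h/(1-K_m)$. Whenever $G$ and $G_m$ are defined, Eq.~\eqref{E:rem} gives the error exactly:
\[
G-G_m=G_m\,h^m\,e^\tsp(I-hW)^{-1}(\Theta W)^me.
\]

The spectral condition is sufficient for convergence but not necessary. For instance, if $W$ is any multiple of $\Theta$, all the cumulants vanish. The next statement shows that Eq.~\eqref{E:main} holds whenever its series converges and $G$ is defined. It also treats the points where $G$ is undefined.

\begin{proposition}
\label{TH:range}
(a) If $I-hW$ is invertible and $N^n\kappa_nh^n\to0$, then all conclusions of Theorem~\ref{TH:main} hold.

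(b) If $I-hW$ is singular and $|h|\rho(\Theta W\Theta)<1$, then $\sum_{n\ge1}N^n\kappa_nh^n=1$.
\end{proposition}

\noindent Under the spectral condition, the two sides of Eq.~\eqref{E:main} are therefore undefined at exactly the same points.

\begin{proof}
(a) We claim that $e^\tsp A^jv_m\to0$ as $m\to\infty$, for each $j\ge0$. By Eq.~\eqref{E:rec}, this holds for $j=0$, and it passes from $j$ to $j+1$ because
\[
e^\tsp A^{j+1}v_m=e^\tsp A^jv_{m+1}+e^\tsp A^je\,k_{m+1}.
\]
By the Cayley--Hamilton theorem, $(I-A)^{-1}$ is a polynomial in $A$. So the left side of Eq.~\eqref{E:rem} tends to $1$, and we conclude as before.

(b) Choose a nonzero row vector $f$ with $fA=f$. If $fe=0$, then $f\Theta=f$ and hence $f\Theta A\Theta=f$, contradicting $\rho(\Theta A\Theta)<1$. So $fe\ne0$. Multiplying Eq.~\eqref{E:sum} by $f$ gives $1-K_m=fv_m/(fe)$, which tends to $0$.
\end{proof}

\section{Networks with general weights and several populations}
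\label{S:multi}

The proof never moved a factor $k_n$ past another factor. It therefore applies to matrix-valued cumulants as well.

\begin{theorem}
\label{TH:multi}
Let $A$ be a complex $N\times N$ matrix, and let $B,C$ be $N\times q$ matrices with $C^\tsp B=I_q$. Put $\Theta=I-BC^\tsp$, and define $q\times q$ matrices $k_n$ by
\[
C^\tsp A^nB=\sum_{(n_1,\ldots,n_t)\in\mathcal C(n)}k_{n_1}\cdots k_{n_t}.
\]
If $I-A$ is invertible and $\rho(\Theta A\Theta)<1$, then $\sum_nk_n$ converges and
\[
C^\tsp(I-A)^{-1}B=\Big(I_q-\sum_{n=1}^\infty k_n\Big)^{-1}.
\]
\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{TH:main}, replace $e$, $e^\tsp$ and $1$ by $B$, $C^\tsp$ and $I_q$. Again $\Theta B=0$, and $\Theta v_n=v_n$ because $C^\tsp v_n=0$ for $n\ge1$. Equation~\eqref{E:rem} now gives $g(I_q-K_m)\to I_q$, with $g=C^\tsp(I-A)^{-1}B$. The product is invertible for large $m$, so the square matrix $g$ is invertible and $I_q-K_m\to g^{-1}$.
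\end{proof}

For input and output weight vectors $b,c$ with $c^\tsp b\ne0$, take $A=hW$, $B=b/(c^\tsp b)$ and $C=c$. Under the hypotheses of Theorem~\ref{TH:multi}, the transfer function is
\[
h\,c^\tsp(I-hW)^{-1}b=(c^\tsp b)\Big(1-\sum_{n=1}^\infty k_n\Big)^{-1}h.
\]
This is the weighted formula stated in Sec.~VIII of Ref.~\cite{Hu18}.

For $q$ nonempty populations with filters $h_1,\ldots,h_q$, let the columns of $U$ be their indicator vectors divided by $\sqrt N$. Let $D_h$ be the diagonal matrix of the $N$ node filters. Put $D_f=U^\tsp U$ and $D_h'=\diag(h_1,\ldots,h_q)$, so that $D_hU=UD_h'$. Take $A=D_hW$, $B=UD_f^{-1}$ and $C=U$. Under the same hypotheses, the matrix of transfer functions between populations is
\[
U^\tsp(I-D_hW)^{-1}D_hU=\Big(I_q-\sum_{n=1}^\infty k_n\Big)^{-1}D_fD_h'.
\]
This is the formula of Theorem~VII.1 in Ref.~\cite{Hu18}. Indeed, multiplying the relation that defines the population cumulants $\tilde\kappa_n$ there by $N^nD_f$ on the left shows that $k_n=N^nD_f\tilde\kappa_n$.

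\section*{Summary}

Chain motif cumulants are, up to scaling, the uniform corrections that keep a propagating pattern at mean zero. When $|h|\rho(\Theta W\Theta)<1$, the corrected pattern dies out. Adding up its evolution then proves the feedback formula of Hu et al., including convergence of the series, wherever the transfer function is defined. The same finite identity gives the truncation error, and carries over to the weighted and multipopulation formulas under the hypotheses of Theorem~\ref{TH:multi}.

\end{document}
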